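\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thesubsubsection}{\arabic{subsubsection}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\dfn}{\triangleq}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vl}{\bm{\lambda}}
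\newcommand{\vm}{\bm{\mu}}
\newcommand{\vn}{\bm{\nu}}
\newcommand{\vt}{\bm{\tau}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\sn}[1]{\Vert #1\Vert_{\infty}}

\title{A Short Proof of the Covector Mapping Theorem\\ for Mixed Bernstein-Fourier Approximants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Checking a computed trajectory against Pontryagin's Maximum Principle requires a link between the multipliers of the discretized problem and the continuous costates.
Mudrik, Kragelund, and Kaminer established this link, the covector mapping theorem, for mixed Bernstein-Fourier approximants on equidistant nodes.
This paper gives a short, self-contained proof of their theorem, including the primal results on which it rests.
The proof uses one exact identity: each stationarity residual for the state is a combination of residuals of the Maximum Principle, plus the quadrature error of a single total derivative.
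The identity treats all basis functions alike and serves both directions of the theorem.
No hypothesis is added.
The problem data have locally Lipschitz gradients, the state and costate are continuously differentiable, and the control and path multiplier are continuous.
As in the original, consistency presupposes uniform convergence of the discrete solutions and of the state derivatives, and the dual tolerance vanishes when the node count outgrows the squares of both approximation orders.
Three of the ten terms in the original dual tolerance turn out to be unnecessary.
\end{abstract}

\section{Introduction}

Trajectories for autonomous vehicles are commonly planned by solving an optimal control problem numerically.
A direct method expands the state and control in finitely many basis functions, imposes the constraints at finitely many nodes, and solves the resulting nonlinear programming (NLP) problem.
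Its basic theoretical questions are feasibility, whether the NLP constraints can be met, and consistency, whether limits of NLP solutions solve the original problem~\cite{polak}.

The same questions arise for the dual variables, which are needed to test a solution against Pontryagin's Maximum Principle (PMP).
A \emph{covector mapping theorem} answers them by relating the PMP to the Karush-Kuhn-Tucker (KKT) conditions of the NLP.
Such relations have been developed for Runge-Kutta schemes~\cite{hager}, pseudospectral methods~\cite{gong08,garg,gong16}, and Bernstein polynomials~\cite{cich18,cich22}.

Mudrik, Kragelund, and Kaminer~\cite{mkk} combined Bernstein polynomials with Fourier series in order to represent partly periodic motion on a uniform time grid, and they proved a covector mapping theorem for this mixed basis.
To our knowledge, theirs is the only proof available.
The recent theorem of Cichella et al.~\cite{cich26} concerns a different NLP, with Bernstein polynomials only and with constraints imposed at the control points.
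Ispiryan et al.~\cite{isp} use an endpoint-corrected Fourier basis, which they compare numerically with the mixed one.

Most of the work in~\cite{mkk} lies in the feasibility of the relaxed KKT conditions.
Each stationarity condition for the state contains four sums over the nodes.
In~\cite{mkk}, each sum is separately compared with an integral along the exact solution, which requires moduli of continuity of the composite integrands.
This is done for the Bernstein coefficients and again for the Fourier coefficients.
An integration by parts then shows that the integrals cancel against the endpoint terms.

Our proof cancels first and estimates afterward.
It rests on two observations.
First, the product rule, applied at the nodes to the \emph{discrete} costate, gives an exact identity (Lemma~\ref{lem:id}) that leaves only one quadrature error to be bounded.
Its integrand is the derivative of a basis function times the discrete costate, so it is smooth and involves neither the problem data nor the control.
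Second, the quadrature rule of the method is exactly a Riemann sum, for a partition with one cell per node (Lemma~\ref{lem:Q}).
This bounds the remaining error, and it also justifies every passage to the limit, in the constraints, the cost, and the stationarity conditions.
The four feasibility and consistency theorems of~\cite{mkk} then follow in a paragraph or two each.

Several ingredients are borrowed.
From~\cite{mkk} we keep the choice of the candidate discrete solution and the idea of identifying the limit by testing against fixed Fourier modes.
The comparison of costs that yields optimality is the usual one~\cite{cich18,mkk}.
Discrete integration by parts is a classical tool~\cite{ks}.
It underlies the costate analyses of~\cite{hager,garg}, and the closest instance we know is~\cite[Lemmas~5 and~6]{cich26}, which uses the entries of the Bernstein differentiation matrix.
Isolating a quadrature error as a consistency term is familiar from finite elements~\cite{strang}.
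Our contribution is to show that, for the mixed basis, a single such term replaces all the term-by-term estimates.

Sections~\ref{sec:math} and~\ref{sec:mixed} collect what is needed about quadrature and mixed approximants.
Section~\ref{sec:primal} treats the primal problem, and Sec.~\ref{sec:dual} the covector mapping theorem.
Section~\ref{sec:ex} evaluates the quadrature error in an example, and Sec.~\ref{sec:concl} concludes.
The four theorems are proved in Appendices~\ref{app:1}--\ref{app:4}.
Appendix~\ref{app:5} proves the classical approximation rates, which~\cite{mkk} quotes from the literature.

\section{Mathematical Background}
\label{sec:math}

This section fixes the notation and recalls the two approximation operators and the quadrature rule.
Time is normalized to $[0,1]$.
Vectors are bold, gradients are column vectors, $\nrm{\cdot}$ is the Euclidean norm, and $\sn{\vg}\dfn\max_t\nrm{\vg(t)}$.
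We write $\cC^r$ for the $r$ times continuously differentiable functions on $[0,1]$, of any dimension, and $\cP^r$ for those that extend to $1$-periodic $\cC^r$ functions on $\mathbb{R}$.
The modulus of continuity is $W_{\vg}(\delta)\dfn\max_{|s-t|\le\delta}\nrm{\vg(s)-\vg(t)}$.

The method has three orders: the Bernstein order $n_B\ge1$, the Fourier order $n_F\ge2$, and the number of time steps $n_t\ge1$.
We set $n\dfn\min(n_B,n_F,n_t)$, and limits are taken along any sequence of orders with $n\to\infty$.
The letter $C$ denotes a positive constant that may change from line to line.
It may depend on the problem data and on the functions being approximated, with their decompositions, but never on the orders or on the choice of a basis function.

\subsection{Bernstein Approximation}

Let $b_{k,m}(t)\dfn\binom{m}{k}t^k(1-t)^{m-k}$, $k=0,\dots,m$.
These polynomials are nonnegative, sum to one, and satisfy
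\begin{equation}
\frac{d}{dt}\sum_{k=0}^{m}\vc_k b_{k,m}=m\sum_{k=0}^{m-1}(\vc_{k+1}-\vc_k)\,b_{k,m-1}.
\label{eq:dB}
\end{equation}
The Bernstein approximation of $\vg\in\cC^0$ is $B\vg\dfn\sum_{k=0}^{n_B}\vg(k/n_B)\,b_{k,n_B}$.

\subsection{Fourier Series}

The \emph{Fourier modes} are the constant $1/2$ and the functions $\cos 2\pi jt$ and $\sin 2\pi jt$, $j\ge1$.
We denote by $S\vp$ the Fourier partial sum of $\vp$ of order $n_F$.
On $\cP^1$, the operator $S$ commutes with differentiation.
We use the completeness of the trigonometric system~\cite[Chap.~I]{zyg}: a continuous function on $[0,1]$ that is orthogonal to every Fourier mode is identically zero.

\subsection{Quadrature on Equidistant Nodes}

With $t_k\dfn k/n_t$ and $w\dfn1/(n_t+1)$, define
\begin{equation}
I\vg\dfn\int_0^1\vg(t)\,dt,\qquad Q\vg\dfn w\sum_{k=0}^{n_t}\vg(t_k).
\end{equation}
Since $Q$ is an average, $\nrm{Q\vg}\le\sn{\vg}$.

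\begin{lemma}
\label{lem:Q}
(a) If $\vg\in\cC^1$, then $\nrm{(I-Q)\vg}\le w\sn{\dot\vg}$.

(b) If $\vg_n\to\vg\in\cC^0$ uniformly, then $Q\vg_n\to I\vg$.
If also $\max_k\nrm{\vg_n(t_k)}\to0$, then $\vg\equiv\mathbf{0}$.
\end{lemma}
\begin{proof}
The cells $[kw,(k+1)w]$, $k=0,\dots,n_t$, partition $[0,1]$, and the $k$th cell contains $t_k$.
Thus $\nrm{\vg(t)-\vg(t_k)}\le W_{\vg}(w)$ on that cell, and integration gives $\nrm{(I-Q)\vg}\le W_{\vg}(w)$, which implies (a).
For (b), it follows that both $\nrm{Q\vg_n-I\vg}$ and $\sn{\vg}-\max_k\nrm{\vg_n(t_k)}$ are at most $\sn{\vg_n-\vg}+W_{\vg}(w)$, which tends to zero.
\end{proof}

We apply part (b) to continuous functions of uniformly convergent trajectories.
These also converge uniformly, since their arguments stay in a compact set.

\section{Mixed Bernstein-Fourier Approximants}
\label{sec:mixed}

This section defines the mixed approximants and gives the two estimates that we need for them.

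\subsection{The Mixed Basis}

Let $\Phi_n$ consist of $b_{0,n_B},\dots,b_{n_B,n_B}$ and the Fourier modes of order at most $n_F$.
A \emph{mixed function} is a sum $\sum_{\varphi\in\Phi_n}\vc_\varphi\varphi$ with vector coefficients.
Given $\vv\in\cC^0$ and a decomposition $\vv=\vv_{\vg}+\vv_{\vp}$ with $\vv_{\vp}\in\cP^r$, $r\ge1$, the \emph{mixed approximant} of $\vv$ is
\begin{equation}
T\vv\dfn B\vv_{\vg}+S\vv_{\vp}.
\end{equation}
Its accuracy is measured by the following quantities, the second of which is used only when $\vv\in\cC^1$ and $r\ge2$:
\begin{align}
\delta^n_{\vv}&\dfn W_{\vv_{\vg}}\Big(\frac{1}{\sqrt{n_B}}\Big)+\frac{\log n_F}{n_F^{r}}\,W_{\vv_{\vp}^{(r)}}\Big(\frac1{n_F}\Big),\label{eq:d0}\\
\delta^n_{\dot\vv}&\dfn W_{\dot\vv_{\vg}}\Big(\frac{1}{\sqrt{n_B}}\Big)+\frac{\log n_F}{n_F^{r-1}}\,W_{\vv_{\vp}^{(r)}}\Big(\frac1{n_F}\Big).\label{eq:d1}
\end{align}
Both are bounded over all orders, and both tend to zero as $n\to\infty$.

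\subsection{Mathematical Properties}

\begin{lemma}[Classical rates, see~\cite{lorentz,jackson}]
\label{lem:rate}
We have $\sn{T\vv-\vv}\le C\delta^n_{\vv}$.
If $\vv\in\cC^1$ and $r\ge2$, then also $\sn{\frac{d}{dt}T\vv-\dot\vv}\le C\delta^n_{\dot\vv}$.
\end{lemma}

The textbook argument is recalled in Appendix~\ref{app:5}.
The next lemma is the only quadrature estimate in the proof of dual feasibility.

\begin{lemma}
\label{lem:defect}
Let $\vv\in\cC^1$, $r\ge2$, and $\kappa\dfn\max(n_B,n_F)$. For every $\varphi\in\Phi_n$,
\begin{equation}
\Big\Vert(I-Q)\frac{d}{dt}(\varphi\,T\vv)\Big\Vert\le C\,\frac{\kappa^2}{n_t}.
\end{equation}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:dB}, the $i$th derivative of $\sum_k\vc_kb_{k,n_B}$ is bounded by $(2n_B)^i\max_k\nrm{\vc_k}$.
That of a Fourier mode in $\Phi_n$ is bounded by $(2\pi n_F)^i$.
Hence $|\varphi|\le1$, while $\dot\varphi$, $\ddot\varphi$, and the second derivative of $B\vv_{\vg}$ are bounded by $C\kappa^2$.
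So is the second derivative $S\ddot\vv_{\vp}$ of $S\vv_{\vp}$, which has $2n_F+1$ terms of norm at most $2\sn{\ddot\vv_{\vp}}$.
By Lemma~\ref{lem:rate}, $T\vv$ and its first derivative are bounded by $C$.
The product rule now bounds the second derivative of $\varphi\,T\vv$ by $C\kappa^2$, and Lemma~\ref{lem:Q}(a) applies.
\end{proof}

\section{Optimal Motion Planning Problem}
\label{sec:primal}

This section states the continuous and discretized problems of~\cite{mkk}, followed by the feasibility and consistency results that relate them.

\subsection{Problem Formulation}

The data are scalar functions $E$, $F$ and vector functions $\vf$, $\ve$, $\vh$, all defined on Euclidean spaces.
When arguments are omitted, $E$ and $\ve$ are evaluated at $(\vx(0),\vx(1))$, and $F$, $\vf$, and $\vh$ at $(\vx(t),\vu(t))$, for the trajectory under discussion.

\begin{problem}[Problem $P$]
Minimize $J(\vx,\vu)\dfn E+IF$ subject to $\ve=\mathbf0$ and to $\dot\vx=\vf$ and $\vh\le\mathbf0$ on $[0,1]$.
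\end{problem}

\begin{problem}[Problem $P_n$]
Given a tolerance $\delta_P^n\ge0$, minimize $J_n(\vx_n,\vu_n)\dfn E+QF$ over mixed functions $\vx_n=\sum_\varphi\vc_{x,\varphi}\varphi$ and $\vu_n=\sum_\varphi\vc_{u,\varphi}\varphi$ that satisfy, at every node $t_k$,
\begin{equation}
\nrm{\dot\vx_n-\vf}\le\delta_P^n,\qquad\nrm{\ve}\le\delta_P^n,\qquad\vh\le\delta_P^n\mathbf1.
\label{eq:Pn}
\end{equation}
\end{problem}

We call a pair $(\vx,\vu)$ \emph{regular} if $\vx\in\cC^1$ and $\vu\in\cC^0$.
Problem $P$ may be posed over any class that contains the regular pairs.
With $(\cdot)^+$ the componentwise positive part, a regular pair is feasible exactly when its \emph{primal residual}
\begin{equation}
\vR_P(\vx,\vu)\dfn(\dot\vx-\vf,\ \ve,\ \vh^+)
\end{equation}
vanishes on $[0,1]$.

\subsection{Analysis}

\begin{assumption}
\label{as:lip}
The data $E,F,\vf,\ve,\vh$ are locally Lipschitz.
\end{assumption}

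A decomposition of a regular pair is \emph{admissible} if it has $r\ge2$ for $\vx$ and $r\ge1$ for $\vu$.
For such a decomposition, set
\begin{equation}
\varepsilon_P^n\dfn\max\{\delta^n_{\vx},\delta^n_{\dot\vx},\delta^n_{\vu}\},
\end{equation}
so that $\varepsilon_P^n\to0$.

\begin{theorem}[Feasibility]
\label{th:1}
Under Assumption~\ref{as:lip}, let $(\vx,\vu)$ be a regular feasible pair for Problem $P$, with an admissible decomposition.
There is a constant $C_P$ such that, for all orders, $(T\vx,T\vu)$ is feasible for Problem $P_n$ whenever $\delta_P^n\ge C_P\varepsilon_P^n$.
\end{theorem}

Appendix~\ref{app:1} contains the proof.
As in~\cite{mkk}, consistency concerns sequences that are assumed to converge.

\begin{assumption}
\label{as:conv}
For some regular pair $(\vx^\infty,\vu^\infty)$, we have $(\vx_n,\dot\vx_n,\vu_n)\to(\vx^\infty,\dot\vx^\infty,\vu^\infty)$ uniformly.
\end{assumption}

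\begin{theorem}[Consistency]
\label{th:2}
Let $(\vx_n,\vu_n)$ be feasible for Problem $P_n$ with $\delta_P^n\to0$, and let Assumptions~\ref{as:lip} and~\ref{as:conv} hold.

(a) The pair $(\vx^\infty,\vu^\infty)$ is feasible for Problem $P$.

(b) Suppose also that Problem $P$ has a regular optimal pair $(\vx^*,\vu^*)$, that $\delta_P^n\ge C_P\varepsilon_P^n$ for an admissible decomposition of this pair, and that each $(\vx_n,\vu_n)$ is optimal for Problem $P_n$.
Then $(\vx^\infty,\vu^\infty)$ is optimal for Problem $P$.
\end{theorem}

Appendix~\ref{app:2} contains the proof.

\section{Necessary Conditions and the Covector Mapping}
\label{sec:dual}

This section states the two dual problems, derives the identity that connects them, and gives both directions of the covector mapping theorem.

\subsection{Problem Formulation}

\subsubsection{PMP Conditions of Problem \texorpdfstring{$P$}{P}}

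Let $\vz=(\vx,\vu,\vl,\vm,\vn)$, where $\vl(t)$ is the costate, $\vm(t)$ is the multiplier of $\vh$, and the constant $\vn$ is the multiplier of $\ve$.
We call $\vz$ \emph{regular} if $\vx,\vl\in\cC^1$ and $\vu,\vm\in\cC^0$.
Define
\begin{equation}
\cL\dfn F+\vl^T\vf+\vm^T\vh,\qquad\ell\dfn E+\vn^T\ve.
\end{equation}
With subscripts for partial gradients, the adjoint and transversality residuals are
\begin{equation}
\va\dfn\dot\vl+\cL_{\vx},\qquad\vt_0\dfn\vl(0)+\ell_{\vx(0)},\qquad\vt_1\dfn\vl(1)-\ell_{\vx(1)}.
\end{equation}
The \emph{dual residual} joins them with the residuals of control stationarity, complementary slackness, and the sign condition $\vm\ge\mathbf0$:
\begin{equation}
\vR_D(\vz)\dfn\big(\va,\ \vt_0,\ \vt_1,\ \cL_{\vu},\ \vm^T\vh,\ (-\vm)^+\big).
\end{equation}

\begin{problem}[Problem $P_\lambda$]
Find $\vz$ such that $\vR_P(\vx,\vu)$ and $\vR_D(\vz)$ vanish on $[0,1]$.
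\end{problem}

\subsubsection{Relaxed KKT Conditions of Problem \texorpdfstring{$P_n$}{Pn}}

We write the NLP multipliers as $w\vl_n(t_k)$, $w\vm_n(t_k)$, and $\vn_n$, where $\vl_n$ and $\vm_n$ are mixed functions.
Thus our $\vl_n$ and $\vm_n$ are the scaled multipliers that~\cite{mkk} denotes by $\vl_n/w$ and $\vm_n/w$.
At $\vz_n=(\vx_n,\vu_n,\vl_n,\vm_n,\vn_n)$, the Lagrangian of the NLP is
\begin{equation}
\cL_n\dfn\ell+Q\big(\cL-\vl_n^T\dot\vx_n\big).
\label{eq:Ln}
\end{equation}

\begin{problem}[Problem $P_{n\lambda}$]
Given tolerances $\delta_P^n,\delta_D^n\ge0$, find $\vz_n$ that satisfies Eq.~\eqref{eq:Pn} and the slackness, stationarity, and closure conditions
\begin{align}
w\,|\vm_n^T\vh|&\le\frac{\delta_D^n}{n_t},& w\vm_n&\ge-\frac{\delta_D^n}{n_t}\mathbf1&&\text{at every node }t_k,\label{eq:slack}\\
\Big\Vert\frac{\partial\cL_n}{\partial\vc_{x,\varphi}}\Big\Vert&\le\delta_D^n,&\Big\Vert\frac{\partial\cL_n}{\partial\vc_{u,\varphi}}\Big\Vert&\le\delta_D^n&&\text{for every }\varphi\in\Phi_n,\label{eq:stat}\\
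\nrm{\vt_0}&\le\delta_D^n,&\nrm{\vt_1}&\le\delta_D^n.\label{eq:clos}
\end{align}
\end{problem}

Following~\cite{mkk}, we call a solution of Problem $P_\lambda$ or $P_{n\lambda}$ \emph{optimal} if its primal pair is optimal for Problem $P$ or $P_n$, respectively.

\subsection{Analysis of the Dual Problems}

For a scalar function $\varphi\in\cC^1$ and $A\in\{Q,I\}$, define
\begin{equation}
\vG_A(\vz;\varphi)\dfn\varphi(0)\,\ell_{\vx(0)}+\varphi(1)\,\ell_{\vx(1)}+A\big(\varphi\,\cL_{\vx}-\dot\varphi\,\vl\big).
\label{eq:G}
\end{equation}
Differentiating Eq.~\eqref{eq:Ln} by the chain rule gives, for $\varphi\in\Phi_n$,
\begin{equation}
\frac{\partial\cL_n}{\partial\vc_{x,\varphi}}=\vG_Q(\vz_n;\varphi),\qquad\frac{\partial\cL_n}{\partial\vc_{u,\varphi}}=Q(\varphi\,\cL_{\vu}).
\label{eq:rows}
\end{equation}

\begin{lemma}[Residual identity]
\label{lem:id}
For every regular $\vz$, every $\varphi\in\cC^1$, and $A\in\{Q,I\}$,
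\begin{equation}
\vG_A(\vz;\varphi)=\varphi(0)\,\vt_0-\varphi(1)\,\vt_1+A(\varphi\,\va)+(I-A)\frac{d}{dt}(\varphi\vl).
\label{eq:id}
\end{equation}
\end{lemma}
\begin{proof}
In Eq.~\eqref{eq:G}, substitute $\varphi\cL_{\vx}-\dot\varphi\vl=\varphi\va-\frac{d}{dt}(\varphi\vl)$.
Then add $I\frac{d}{dt}(\varphi\vl)+\varphi(0)\vl(0)-\varphi(1)\vl(1)$, which is zero.
\end{proof}

The identity does not require $\vz$ to satisfy any equation.
We use it with $A=Q$ at the approximant to prove feasibility, and with $A=I$ at the limit to prove consistency.

\begin{assumption}
\label{as:lipd}
The data $E,F,\vf,\ve,\vh$ are differentiable, with locally Lipschitz derivatives.
\end{assumption}

This implies Assumption~\ref{as:lip}.
A decomposition of a regular $\vz$ is \emph{admissible} if it has $r\ge2$ for each of $\vx,\vl$ and $r\ge1$ for each of $\vu,\vm$.
The four values of $r$ may differ.
For such a decomposition, set $T\vz\dfn(T\vx,T\vu,T\vl,T\vm,\vn)$ and
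\begin{equation}
\varepsilon_D^n\dfn\max\Big\{\delta^n_{\vx},\ \delta^n_{\vu},\ \delta^n_{\vl},\ \delta^n_{\dot{\vl}},\ \delta^n_{\vm},\ \frac{n_B^2}{n_t},\ \frac{n_F^2}{n_t}\Big\}.
\label{eq:epsD}
\end{equation}
Then $\varepsilon_D^n\to0$ under the coupling
\begin{equation}
n_B^2/n_t\to0,\qquad n_F^2/n_t\to0.
\label{eq:coup}
\end{equation}

\begin{theorem}[Feasibility of Problem $P_{n\lambda}$]
\label{th:3}
Under Assumption~\ref{as:lipd}, let $\vz$ be a regular solution of Problem $P_\lambda$, with an admissible decomposition, and let $C_P$ be as in Thm.~\ref{th:1}.
There is a constant $C_D$ such that, for all orders, $T\vz$ solves Problem $P_{n\lambda}$ whenever $\delta_P^n\ge C_P\varepsilon_P^n$ and $\delta_D^n\ge C_D\varepsilon_D^n$.
\end{theorem}

Appendix~\ref{app:3} contains the proof.
The converse direction uses the convergence assumption of~\cite{mkk}, which asks nothing of $\dot\vl_n$.

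\begin{assumption}
\label{as:convd}
For some regular $\vz^\infty$, we have $\vz_n\to\vz^\infty$ and $\dot\vx_n\to\dot\vx^\infty$ uniformly.
\end{assumption}

\begin{theorem}[Consistency of Problem $P_{n\lambda}$]
\label{th:4}
Let $\vz_n$ solve Problem $P_{n\lambda}$ with $\delta_P^n,\delta_D^n\to0$, and let Assumptions~\ref{as:lipd} and~\ref{as:convd} hold.
Then $\vz^\infty$ solves Problem $P_\lambda$.
Under the additional hypotheses of Thm.~\ref{th:2}(b), it is an optimal solution.
\end{theorem}

Appendix~\ref{app:4} contains the proof.

\begin{remark}[Covector mapping]
Theorems~\ref{th:1}--\ref{th:4} contain the four corresponding theorems of~\cite[Secs.~IV and~V]{mkk}, the last two of which form the covector mapping theorem.
The tolerances of~\cite{mkk} are sufficiently large multiples of $\varepsilon_P^n$ and $\varepsilon_D^n$, with two modifications.
The terms of Eqs.~\eqref{eq:d0} and~\eqref{eq:d1} carry fixed positive factors, and the maximum in Eq.~\eqref{eq:epsD} has three more entries,
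\[
1/\sqrt n,\qquad W_{\vu_{\vg}}(1/\sqrt n),\qquad W_{\vm_{\vg}}(1/\sqrt n),
\]
all of which tend to zero.
Those tolerances therefore meet the lower bounds of Thms.~\ref{th:1} and~\ref{th:3} at all orders.
The primal one tends to zero, and so does the dual one under the coupling~\eqref{eq:coup} assumed in~\cite{mkk}.
When they are computed for a regular optimal solution, as in~\cite{mkk}, Thms.~\ref{th:2} and~\ref{th:4} thus apply to every sequence of discrete optimal solutions that satisfies the respective convergence assumption.
Reference~\cite{mkk} also excludes pure state constraints.
We do not invoke that hypothesis, although such constraints may prevent a regular solution from existing.
\end{remark}

\section{Illustrative Example}
\label{sec:ex}

This section, which the proofs do not use, shows that the last term of Eq.~\eqref{eq:id} can be the entire residual.
Consider minimizing $x(1)+\frac12\int_0^1u^2\,dt$ subject to $\dot x=u$, $x(0)=0$, and $u-1\le0$.
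Problem $P_\lambda$ is solved by $x=-t$, $u=-1$, $\lambda=1$, $\mu=0$, and $\nu=-1$.
With zero periodic parts, $T\vz=\vz$, because $B$ reproduces affine functions.
Equation~\eqref{eq:id} reduces to $G_Q(T\vz;\varphi)=(I-Q)\dot\varphi$.
For $\varphi=\sin2\pi n_Ft$ and $n_F<n_t$, this gives
\begin{equation}
G_Q(T\vz;\varphi)=-2\pi n_F\,w\sum_{k=0}^{n_t}\cos\frac{2\pi n_Fk}{n_t}=-\frac{2\pi n_F}{n_t+1}.
\end{equation}
If $n_t=4n_F$, the residual tends to $-\pi/2$, although the approximant is exact.
Some coupling of the orders is therefore needed for $T\vz$ to satisfy Eq.~\eqref{eq:stat} with a vanishing tolerance.
We do not claim that the quadratic coupling~\eqref{eq:coup} is the weakest possible.

\section{Conclusions}
\label{sec:concl}

We have reproved the covector mapping theorem of~\cite{mkk}, together with its primal counterparts, under no additional hypotheses.
Pointwise conditions are inherited by the approximants through Lipschitz continuity, and by limits through the density of the nodes.
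The stationarity conditions reduce to pointwise ones up to a single quadrature error, which is the only source of the coupling between the orders.
As in~\cite{mkk}, convergence of the discrete solutions is assumed, and deriving it from conditions on the problem data is a separate question.

\appendix

\section{Proof of Thm.~\ref{th:1}}
\label{app:1}
\begin{proof}
The value of $\vR_P$ at time $t$ is a locally Lipschitz function of $\vx(t)$, $\dot\vx(t)$, $\vu(t)$, $\vx(0)$, and $\vx(1)$, and it is zero for the given pair.
By Lemma~\ref{lem:rate}, passing to $(T\vx,T\vu)$ moves these arguments by at most $C\varepsilon_P^n$.
They stay in one compact set, because $\varepsilon_P^n$ is bounded over all orders.
Hence $\sn{\vR_P(T\vx,T\vu)}\le C_P\varepsilon_P^n$ for some constant $C_P$, which implies Eq.~\eqref{eq:Pn}.
\end{proof}

\section{Proof of Thm.~\ref{th:2}}
\label{app:2}
\begin{proof}
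(a) The residuals $\vR_P(\vx_n,\vu_n)$ converge uniformly to $\vR_P(\vx^\infty,\vu^\infty)$.
By Eq.~\eqref{eq:Pn}, their norms at the nodes are at most $C\delta_P^n\to0$.
The limit therefore vanishes, by Lemma~\ref{lem:Q}(b).

(b) By Thm.~\ref{th:1}, $(T\vx^*,T\vu^*)$ is feasible for Problem $P_n$, and by Lemma~\ref{lem:rate} it converges uniformly to $(\vx^*,\vu^*)$.
Applying Lemma~\ref{lem:Q}(b) to both running costs gives
\[
J(\vx^\infty,\vu^\infty)=\lim J_n(\vx_n,\vu_n)\le\lim J_n(T\vx^*,T\vu^*)=J(\vx^*,\vu^*).
\]
Since $(\vx^\infty,\vu^\infty)$ is feasible, it is optimal.
\end{proof}

\section{Proof of Thm.~\ref{th:3}}
\label{app:3}
\begin{proof}
Theorem~\ref{th:1} gives Eq.~\eqref{eq:Pn}.
The value of $\vR_D$ at time $t$ is a locally Lipschitz function of the values of $\vx,\vu,\vl,\dot\vl,\vm$ at $t$ and of $\vx,\vl$ at the endpoints, and it is zero for $\vz$.
By Lemma~\ref{lem:rate}, passing to $T\vz$ moves these arguments by at most $C\max\{\delta^n_{\vx},\delta^n_{\vu},\delta^n_{\vl},\delta^n_{\dot{\vl}},\delta^n_{\vm}\}$, and so keeps them in one compact set.
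Hence
\[
\rho\dfn\sn{\vR_D(T\vz)}\le C\varepsilon_D^n.
\]
Since $w<1/n_t$, Eqs.~\eqref{eq:slack} and~\eqref{eq:clos} hold as soon as $\delta_D^n\ge\rho$.

Now let $\varphi\in\Phi_n$, so that $|\varphi|\le1$.
Evaluate Eq.~\eqref{eq:rows} at $T\vz$, and apply Lemma~\ref{lem:id} with $A=Q$ and Lemma~\ref{lem:defect} with $\vv=\vl$:
\[
\Big\Vert\frac{\partial\cL_n}{\partial\vc_{u,\varphi}}\Big\Vert\le\rho,\qquad
\Big\Vert\frac{\partial\cL_n}{\partial\vc_{x,\varphi}}\Big\Vert\le3\rho+\Big\Vert(I-Q)\frac{d}{dt}(\varphi\,T\vl)\Big\Vert\le3\rho+C\,\frac{\max(n_B,n_F)^2}{n_t}.
\]
The last expression is at most $C_D\varepsilon_D^n$ for some constant $C_D$.
With this constant, Eqs.~\eqref{eq:slack}--\eqref{eq:clos} all hold.
\end{proof}

\section{Proof of Thm.~\ref{th:4}}
\label{app:4}
\begin{proof}
Theorem~\ref{th:2} gives $\vR_P(\vx^\infty,\vu^\infty)\equiv\mathbf0$ and the assertion about optimality, so it remains to show that $\vR_D(\vz^\infty)\equiv\mathbf0$.
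By Eq.~\eqref{eq:slack} and $wn_t\ge1/2$, the nodal values of $\vm_n^T\vh$ and $(-\vm_n)^+$ are bounded by $C\delta_D^n$.
Their uniform limits vanish by Lemma~\ref{lem:Q}(b).
Letting $n\to\infty$ in Eq.~\eqref{eq:clos} gives $\vt_0=\vt_1=\mathbf0$ at $\vz^\infty$.

Fix a Fourier mode $\varphi$.
It belongs to $\Phi_n$ for all large $n$, so both expressions in Eq.~\eqref{eq:rows} tend to zero, by Eq.~\eqref{eq:stat}.
Neither contains $\dot\vl_n$, so Lemma~\ref{lem:Q}(b) identifies their limits.
At $\vz^\infty$ we obtain
\[
\mathbf0=I(\varphi\,\cL_{\vu}),\qquad\mathbf0=\vG_I(\vz^\infty;\varphi)=I(\varphi\,\va),
\]
where the last equality is Lemma~\ref{lem:id} with $A=I$.
The continuous functions $\cL_{\vu}$ and $\va$ are thus orthogonal to every Fourier mode, and hence vanish.
\end{proof}

\section{Proof of Lemma~\ref{lem:rate}}
\label{app:5}

The argument is classical and goes back to Bernstein, Popoviciu, Jackson, and Lebesgue~\cite{lorentz,jackson,zyg}.
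We include it only to make the paper self-contained.

\begin{proof}
It suffices to treat $\vg=\vv_{\vg}$ and $\vp=\vv_{\vp}$ separately.
Any continuous $\vq$ on an interval satisfies $\nrm{\vq(s)-\vq(t)}\le(1+|s-t|/\delta)W_{\vq}(\delta)$.
Hence, for a random point $Z$ of that interval,
\begin{equation}
\nrm{\mathbb{E}\,\vq(Z)-\vq(t)}\le\big(1+\mathbb{E}|Z-t|/\delta\big)\,W_{\vq}(\delta).
\label{eq:avg}
\end{equation}

\emph{Bernstein part.}
Put $m=n_B$.
Let $X_j$ be binomial with parameters $(j,t)$, and let $U$ be independent of it and uniform on $[0,1]$.
Then $B\vg(t)=\mathbb{E}\,\vg(X_m/m)$.
If $\vg\in\cC^1$, Eq.~\eqref{eq:dB} gives $\frac{d}{dt}B\vg(t)=\mathbb{E}\,\dot\vg((X_{m-1}+U)/m)$.
The mean square distances of these two random points from $t$ are $t(1-t)/m$ and $[(m-1)t(1-t)+\mathbb{E}(U-t)^2]/m^2$, both at most $1/m$.
By Eq.~\eqref{eq:avg}, the two errors are at most $2W_{\vg}(m^{-1/2})$ and $2W_{\dot\vg}(m^{-1/2})$.

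\emph{Fourier part.}
Put $m=n_F$ and $l=\lfloor m/2\rfloor+1$.
The Jackson kernel $(\sin\pi ls/\sin\pi s)^4$ is a trigonometric polynomial of order $2l-2\le m$.
On $[-\frac12,\frac12]$ it is at most $\min(l,1/|2s|)^4$, and for $|s|\le1/(2l)$ it is at least $(2l/\pi)^4$.
A random variable $Y$ on $[-\frac12,\frac12]$ with density proportional to this kernel therefore has $\mathbb{E}|Y|\le C/m$.
For $\vq\in\cP^0$, extended periodically, define $\Delta\vq(t)\dfn\vq(t)-\mathbb{E}\,\vq(t+Y)$.
Periodic extension at most doubles $W_{\vq}(1/m)$, so Eq.~\eqref{eq:avg} gives $\sn{\Delta\vq}\le CW_{\vq}(1/m)$.
On $\cP^1$ this is at most $C\sn{\dot\vq}/m$, and $\Delta$ commutes with differentiation.
These constants do not depend on $\vq$, so iteration yields
\[
\sn{\Delta^{r+1}\vp}\le Cm^{-r}\,W_{\vp^{(r)}}(1/m).
\]
Each $\vq-\Delta\vq$ is a trigonometric polynomial of order at most $m$, and is thus fixed by $S$.
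Consequently $\vp-S\vp=\Delta^{r+1}\vp-S\Delta^{r+1}\vp$.
The Dirichlet kernel is at most $\min(2m+1,1/|2s|)$ in absolute value on $[-\frac12,\frac12]$, so $S$ has norm at most $C\log m$ with respect to $\sn{\cdot}$.
Hence
\[
\sn{\vp-S\vp}\le C\,m^{-r}\log m\;W_{\vp^{(r)}}(1/m).
\]
The bound for the derivative is this estimate applied to $\dot\vp\in\cP^{r-1}$.
\end{proof}

\end{document}
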